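\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vphi}{\bm{\phi}}
\newcommand{\mS}{\bm{\Sigma}}
\newcommand{\xs}{\vx^\star}
\newcommand{\xh}{\widehat{\vx}}

\title{An Elementary Analysis of Classification\\ with Sparse Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

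\begin{document}
\maketitle

\begin{abstract}
The Sparse Overlapping Group lasso (SOGlasso) of Rao, Nowak, Cox and Rogers is a convex program for learning a classifier that uses a few features from each of a few groups. Their main theorem bounds the number of labeled Gaussian samples that it needs. We give a short, self-contained proof of this theorem, with explicit constants and the same exponentially small failure probability. The proof consists of an exchange argument, a two-line moment calculation and a union bound. It uses neither mean widths nor the Gaussian concentration inequality. The same argument proves their second bound without the factor $R^2$ charged for overlap, and it extends to correlated features.
\end{abstract}

\section{Introduction}

A high dimensional classifier is often expected to use few features, and to draw them from few groups: some of the genes in a handful of pathways, or some of the voxels in a handful of brain regions. The SOGlasso of \citet{rao} is designed for this situation, and it allows the groups to overlap. Its main guarantee is the smaller of two sample complexity bounds, one of group lasso type and one of lasso type.

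The original proof estimates the mean width of the constraint set and then applies a general theorem of \citet{pv}. Written out in full, it rests on symmetrization of empirical processes, on concentration of Lipschitz functions of a Gaussian vector, and on a bound for the expected maximum of $\chi^2$ variables. In this paper we show that all three can be dispensed with.

\subsection{Model and Results}

Vectors are in bold, $\|\cdot\|$ is the Euclidean norm, and $\vu_S$ is the vector $\vu$ with its entries outside $S$ set to zero. Let $p\ge2$, and let $\xs\in\R^p$ be an unknown unit vector. We observe independent pairs $(\vphi_i,y_i)$, $i=1,\dots,n$, with
\begin{equation}\label{model}
\vphi_i\sim\N(\bm0,\bm I),\qquad y_i\in\{-1,+1\},\qquad
\E[y_i\mid\vphi_i]=f(\langle\vphi_i,\xs\rangle).
\end{equation}
The link $f:\R\to[-1,1]$ may be unknown. We require only that $\E[f(g)g]>0$ for $g\sim\N(0,1)$, and we write $\sigma_f=1/\E[f(g)g]$.

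The features are arranged in $K$ groups of size at most $L$. When the two terms of the penalty are balanced, the results can be summarized as follows.

\medskip
\emph{If $\xs$ uses at most $l$ features from each of $k$ groups, then the SOGlasso attains squared error $\epsilon$ from
\[
\mathcal O\Big(\frac{\sigma_f^2}{\epsilon^2}\,k\,
\min\Big\{\log K+L,\ \ l\log p,\ \ \log\frac Kk+l\log\frac Ll+l\Big\}\Big)
\]
samples, however the groups overlap.}
\medskip

The first two terms are the main theorem of \citet{rao}. They state the third with an extra factor $R^2$, where $R$ is the largest number of groups that share a feature.

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A simpler proof:} We prove the main theorem from first principles. Beyond the inequalities of Cauchy--Schwarz, Jensen and Markov, the estimates need only the integrals $\E e^{tg}=e^{t^2/2}$ and $\E e^{g^2/4}=\sqrt2$. The key step is an exchange argument, which reduces the constraint set to finitely many supports. A plain union bound then gives the failure probability that previously came from concentration of measure.
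\item \textbf{One argument for all three bounds:} The three terms above come from applying one inequality to groups, to singletons, and to $l$-element subsets of groups. The original proof of the third uses a separate two-level block decomposition, which is the source of $R^2$. Here neither the decomposition nor the factor appears.
\end{enumerate}

\subsection{Past Work}

The only earlier proof of the theorem that we know is that of \citet{rao} combined with \citet{pv}. We keep its elementary steps and reprove them. Specifically, the computation of the mean of $y_i\vphi_i$ and the first two inequalities in (\ref{basic}) are from \citet{pv}, and the estimates in Lemma~\ref{lem:penalty} are those of \citet{rao}. The penalty extends the latent group lasso of \citet{jacob}. For the sparse one-bit problem, \citet{zyj} and \citet{cb} analyze other estimators, which have closed forms.

The techniques that we add are known in other settings. The exchange in Lemma~\ref{lem:exchange} is the interchange argument of submodular maximization \citep{nwf}. For singletons, the lemma is the dual form of the fact that $B_2^p\cap\sqrt m\,B_1^p$ lies in twice the convex hull of the $m$-sparse unit vectors \citep{pvlp}; see also \citet{afs}. \citet{jrd} use submodularity, and maxima over unions of groups, to analyze a non convex regression algorithm under arbitrary overlap. In Lemma~\ref{lem:noise}, the first line is a scalar version of the symmetrization in \citet{pv}, and the second is the Gaussian integration device used by \citet{hkz}.

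\subsection{Organization}

Section~\ref{sec:main} defines the estimator and states the results. Section~\ref{sec:penalty} contains two deterministic lemmas. Section~\ref{sec:proofs} supplies the one probabilistic estimate, proves the theorems and treats correlated features. Section~\ref{sec:conc} concludes.

\section{Main Results: Sample Complexity of the SOGlasso}\label{sec:main}

Let $\cG$ be a collection of $K$ subsets of $\{1,\dots,p\}$, each of size at most $L$. Fix integers $1\le k\le K$ and $1\le l\le L$, and a weight $\lambda_1\ge0$.

\begin{definition}
A vector is $(k,l)$-group sparse if its support can be covered by choosing at most $k$ groups and at most $l$ indices in each of them.
\end{definition}

A \emph{representation} of $\vx$ is a decomposition $\vx=\sum_{G\in\cG}\vw^G$ in which $\vw^G$ is supported in $G$. The penalty is the following infimum over representations, and $\cC$ is the associated constraint set:
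\[
h(\vx)=\inf\sum_{G\in\cG}\Big(\|\vw^G\|+\frac{\lambda_1}{\sqrt l}\|\vw^G\|_1\Big),
\qquad
\cC=\big\{\vx:\ h(\vx)\le\sqrt k(1+\lambda_1),\ \|\vx\|\le1\big\}.
\]
Note that $\cC=-\cC$. A SOGlasso solution is any
\begin{equation}\label{opt}
\xh\in\arg\max_{\vx\in\cC}\ \sum_{i=1}^n y_i\langle\vphi_i,\vx\rangle .
\end{equation}

\begin{theorem}[Theorem 5 of \citealp{rao}]\label{thm:main}
Assume the model (\ref{model}) with a $(k,l)$-group sparse unit vector $\xs$, and let
\[
D=k\,\min\Big\{(1+\lambda_1)^2(\log K+L),\ \Big(\frac{1+\lambda_1}{\lambda_1}\Big)^2 l\log p\Big\},
\]
where the second term is $+\infty$ if $\lambda_1=0$. If $\epsilon>0$ and $n\ge2048\,\sigma_f^2D/\epsilon^2$, then with probability at least $1-\exp\big(-n\epsilon^2/(2048\,\sigma_f^2)\big)$ every solution of (\ref{opt}) satisfies
\[
\|\xh-\xs\|^2\le\epsilon .
\]
\end{theorem}

\begin{theorem}\label{thm:overlap}
Let $\lambda_1>0$ and $\Lambda=1+\max\{\lambda_1,1/\lambda_1\}$. Then Theorem~\ref{thm:main} also holds with $D$ replaced by
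\[
D'=\Lambda^2\,k\Big[\log\frac Kk+l\log\frac Ll+l+2\Big].
\]
\end{theorem}

\subsubsection*{Remarks}
\begin{itemize}
\item The probability in the original theorem is inherited from \citet{pv}, and equals $1-8\exp(-cn\epsilon^2/\sigma_f^2)$ for an unspecified absolute constant $c$. Theorem~\ref{thm:main} gives this with $c=1/2048$. We have not optimized the constants.
\item Theorem 6 of \citet{rao} has $CR^2$ where Theorem~\ref{thm:overlap} has $2048\Lambda^2$, and its proof absorbs the dependence on $\lambda_1$ into $C$. For every fixed $\lambda_1>0$, Theorem~\ref{thm:overlap} gives that result without $R^2$. The value $\lambda_1=0$ must be excluded from both statements (Appendix~\ref{app:zero}).
\end{itemize}

\section{Analysis of the Constraint Set}\label{sec:penalty}

\begin{definition}
A family $\cS$ of subsets of $\{1,\dots,p\}$ controls $\cC$ with constant $A\ge1$ if
\begin{equation}\label{control}
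\langle\vu,\vx\rangle\le A\max_{S\in\cS}\|\vu_S\|
\qquad\text{for all }\vu\in\R^p,\ \vx\in\cC .
\end{equation}
\end{definition}

We first check that $\xs$ is feasible, and exhibit one controlling family for each term of $D$.

\begin{lemma}\label{lem:penalty}
\begin{enumerate}
\item[(a)] If $\vx$ is $(k,l)$-group sparse, then $h(\vx)\le\sqrt k(1+\lambda_1)\|\vx\|$. In particular, $\xs\in\cC$.
\item[(b)] The groups control $\cC$ with $A=\sqrt k(1+\lambda_1)$. If $\lambda_1>0$, the singletons control $\cC$ with $A=\sqrt{kl}\,(1+\lambda_1)/\lambda_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split $\vx$ into at most $k$ pieces $\vw^G$ with disjoint supports of size at most $l$. Applying Cauchy--Schwarz twice gives $h(\vx)\le(1+\lambda_1)\sum_G\|\vw^G\|\le\sqrt k(1+\lambda_1)\|\vx\|$.

(b) For any representation of $\vx$, the number $\langle\vu,\vx\rangle=\sum_G\langle\vu,\vw^G\rangle$ is at most both $(\max_G\|\vu_G\|)\sum_G\|\vw^G\|$ and $\|\vu\|_\infty\sum_G\|\vw^G\|_1$. It is therefore at most both $h(\vx)\max_G\|\vu_G\|$ and $(\sqrt l/\lambda_1)\,h(\vx)\|\vu\|_\infty$.
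\end{proof}

The next lemma lowers the constant from $A$ to $2$ by passing to unions. It places no restriction on how the sets intersect.

\begin{lemma}[Exchange]\label{lem:exchange}
Suppose that $\cS$ controls $\cC$ with constant $A$. Let $m=\lceil A^2\rceil$, and let $\cT$ be the family of unions of $m$ members of $\cS$, with repetitions allowed. Then $\cT$ controls $\cC$ with constant $2$.
\end{lemma}

\begin{proof}
Given $\vu$, choose $T=S_1\cup\dots\cup S_m\in\cT$ to maximize $\|\vu_T\|$, and call the maximum $M$. Let $P_j$ consist of the indices that lie in $S_j$ and in no $S_i$ with $i\ne j$. The $P_j$ are disjoint subsets of $T$, so $\|\vu_{P_j}\|^2\le M^2/m$ for some $j$. Exchanging this $S_j$ for any $S\in\cS$ removes at most $P_j$ from the union and adds $S\setminus T$. Since $T$ is a maximizer,
\[
\|\vu_{S\setminus T}\|^2\le\|\vu_{P_j}\|^2\le M^2/m\qquad\text{for all }S\in\cS .
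\]
For $\vx\in\cC$, the bound $\|\vx\|\le1$ and (\ref{control}) applied to $\vu_{T^c}$ now give
\[
\langle\vu,\vx\rangle=\langle\vu_T,\vx\rangle+\langle\vu_{T^c},\vx\rangle\le M+AM/\sqrt m\le2M.\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:overlap}, and Correlated Features}\label{sec:proofs}

The component of $\vphi_i$ orthogonal to $\xs$ is centered and independent of $g=\langle\vphi_i,\xs\rangle$. Hence $\E[y_i\vphi_i]=\E[f(g)\vphi_i]=\xs/\sigma_f$. The data thus enter (\ref{opt}) only through the centered vector
\[
\vz=\frac1{\sqrt n}\sum_{i=1}^n\Big(y_i\vphi_i-\frac{\xs}{\sigma_f}\Big).
\]

\begin{lemma}\label{lem:noise}
For every $T\subseteq\{1,\dots,p\}$, we have $\E\, e^{\|\vz_T\|^2/8}\le2^{|T|/2}$.
\end{lemma}

\begin{proof}
Fix $\vu$ and $i$, and put $X=y_i\langle\vphi_i,\vu\rangle/\sqrt n$. By Jensen's inequality and $ab\le(\frac{a+b}2)^2$,
\[
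\E\, e^{X-\E X}\le\E\, e^{X}\;\E\, e^{-X}\le(\E\cosh X)^2=e^{\|\vu\|^2/n}.
\]
In the last step the label $y_i=\pm1$ drops out because $\cosh$ is even. Multiplying over $i$ gives $\E\, e^{\langle\vu,\vz\rangle}\le e^{\|\vu\|^2}$. Now take $\vu=\vg_T/2$, with $\vg\sim\N(\bm0,\bm I)$ independent of $\vz$, and integrate in both orders:
\[
\E\, e^{\|\vz_T\|^2/8}=\E\, e^{\langle\vg_T,\vz\rangle/2}\le\E\, e^{\|\vg_T\|^2/4}=2^{|T|/2}.\qedhere
\]
\end{proof}

\subsection{The Main Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cS$ be any family of sets of size at most $s$ that controls $\cC$ with constant $A$. Take $m$ and $\cT$ from Lemma~\ref{lem:exchange}, and note that $m\le2A^2$. Then
\begin{equation}\label{basic}
\|\xh-\xs\|^2
\ \stackrel{(i)}{\le}\ 2\langle\xs,\xs-\xh\rangle
\ \stackrel{(ii)}{\le}\ \frac{2\sigma_f}{\sqrt n}\langle\vz,\xh-\xs\rangle
\ \stackrel{(iii)}{\le}\ \frac{8\sigma_f}{\sqrt n}\max_{T\in\cT}\|\vz_T\| .
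\end{equation}
Here (i) uses $\|\xh\|\le1=\|\xs\|$, (ii) rearranges $\sum_iy_i\langle\vphi_i,\xh-\xs\rangle\ge0$, which holds because $\xs$ is feasible, and (iii) is Lemma~\ref{lem:exchange} at the points $\xh$ and $-\xs$ of $\cC$. A union bound, Markov's inequality and Lemma~\ref{lem:noise} give
\begin{equation}\label{tail}
\Pr\big(\text{some solution has }\|\xh-\xs\|^2>\epsilon\big)
\le\exp\Big(H-\frac{n\epsilon^2}{512\,\sigma_f^2}\Big),
\qquad H=\log\big(|\cT|\,2^{ms/2}\big).
\end{equation}
Since $|\cT|\le|\cS|^m$, we have $H\le A^2(2\log|\cS|+s\log2)$. For the two families of Lemma~\ref{lem:penalty}, this yields
\begin{align*}
\text{groups:}&\quad H\le2k(1+\lambda_1)^2(\log K+L),\\
\text{singletons:}&\quad H\le3k\Big(\frac{1+\lambda_1}{\lambda_1}\Big)^2l\log p .
\end{align*}
For the better family, $H\le3D\le3n\epsilon^2/(2048\,\sigma_f^2)$. Substituting in (\ref{tail}) proves the theorem.
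\end{proof}

Using (\ref{control}) directly in step (iii) would give the same order of sample size, but the exponent in the failure probability would be smaller by a factor of order $A^2$. Lemma~\ref{lem:exchange} is what avoids this loss.

\subsection{Sparsity Within Overlapping Groups}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
By (\ref{tail}), it suffices to find a controlling family with $H\le3D'$. Let $\cS$ contain, for each group $G$, all subsets of $G$ of size $\min\{l,|G|\}$.

Given $\vu$, put $t=\max_{S\in\cS}\|\vu_S\|$. Within a group $G$, the $\min\{l,|G|\}$ entries of $\vu$ of largest magnitude have norm at most $t$, so any other entry has magnitude at most $t/\sqrt l$. Hence
\[
\langle\vu,\vw^G\rangle\le t\Big(\|\vw^G\|+\frac1{\sqrt l}\|\vw^G\|_1\Big).
\]
Summing over $G$ and taking the infimum over representations gives $\langle\vu,\vx\rangle\le t\max\{1,1/\lambda_1\}\,h(\vx)$. So $\cS$ controls $\cC$ with $A=\Lambda\sqrt k$, and $k\le m\le2\Lambda^2k$.

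Next, $|\cS|\le K\binom Ll\le K(eL/l)^l$. A union does not depend on the order of its members, so
\[
|\cT|\le\binom{|\cS|+m-1}{m}\le\Big[e\Big(1+\frac{|\cS|}m\Big)\Big]^m
\le\Big[2e\,\frac Kk\Big(\frac{eL}l\Big)^l\Big]^m .
\]
Therefore $H\le m\big[2+\log\frac Kk+l\log\frac Ll+\frac32l\big]\le3D'$.
\end{proof}

\subsection{Extension to Correlated Features}

Suppose now that $\vphi_i\sim\N(\bm0,\mS)$ in (\ref{model}). Let $0<a\le b$ be the smallest and largest eigenvalues of $\mS$, and let $\kappa=b/a$. Following \citet{rao}, we normalize $\|\mS^{1/2}\xs\|=1$ and solve (\ref{opt}) over
\[
\cC_{corr}=\big\{\vx:\ h(\vx)\le\sqrt{k/a}\,(1+\lambda_1),\ \|\mS^{1/2}\vx\|\le1\big\}.
\]
We recover their corollary for this setting, with the dependence on $\lambda_1$ made explicit. We set $D'=+\infty$ when $\lambda_1=0$.

\begin{corollary}\label{cor:corr}
If $\xs$ is $(k,l)$-group sparse and $n\ge2048\,\kappa\,\sigma_f^2\min\{D,D'\}/\epsilon^2$, then with probability at least $1-\exp\big(-n\epsilon^2/(2048\,\kappa\,\sigma_f^2)\big)$ every solution satisfies $\|\xh-\xs\|^2\le\epsilon/a$.
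\end{corollary}

The proof is a rescaling, and is given in Appendix~\ref{app:corr}.

\section{Conclusions}\label{sec:conc}

The sample complexity bounds for the SOGlasso all follow from the single inequality (\ref{tail}). The penalty enters only through the feasibility of $\xs$ and the property (\ref{control}). The same proof therefore covers any symmetric constraint set in the unit ball that contains $\xs$ and is controlled by a family of small sets. Overlap among those sets costs nothing, because the exchange argument charges each set only for the indices that it alone covers.

\appendix

\section{Proof of Corollary~\ref{cor:corr}}\label{app:corr}

Since $\sqrt a\,\|\vx\|\le\|\mS^{1/2}\vx\|$, we have $\sqrt a\,\cC_{corr}\subseteq\cC$, and Lemma~\ref{lem:penalty}(a) gives $\xs\in\cC_{corr}$. The variable $g=\langle\vphi_i,\xs\rangle$ is standard normal and independent of $\vphi_i-g\,\mS\xs$, so $\E[y_i\vphi_i]=\mS\xs/\sigma_f$. Put
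\[
\vz=\frac1{\sqrt{nb}}\sum_{i=1}^n\Big(y_i\vphi_i-\frac{\mS\xs}{\sigma_f}\Big).
\]
The first line of the proof of Lemma~\ref{lem:noise} now gives $\E\, e^{\langle\vu,\vz\rangle}\le e^{\langle\vu,\mS\vu\rangle/b}\le e^{\|\vu\|^2}$, so that lemma still holds. As in (\ref{basic}),
\begin{align*}
a\|\xh-\xs\|^2\le\|\mS^{1/2}(\xh-\xs)\|^2
&\le2\langle\mS\xs,\xs-\xh\rangle\\
&\le\frac{2\sigma_f\sqrt\kappa}{\sqrt n}\big\langle\vz,\sqrt a\,\xh-\sqrt a\,\xs\big\rangle
\le\frac{8\sigma_f\sqrt\kappa}{\sqrt n}\max_{T\in\cT}\|\vz_T\| .
\end{align*}
The union bound and the estimates of $H$ now apply with $\sigma_f\sqrt\kappa$ in place of $\sigma_f$. \qed

\section{The Case $\lambda_1=0$ in Theorem~\ref{thm:overlap}}\label{app:zero}

Take a single group of size $L=p$, with $k=l=1$, $\lambda_1=0$, $\xs=\bm e_1$ and $f=\operatorname{sign}$. Then $R=1$, and the bracket in $D'$ equals $\log p+3$. The set $\cC$ is the unit ball, so $\xh=\vv/\|\vv\|$ with $\vv=\sum_iy_i\vphi_i$. Here $\E|v_1|\le n$, while $v_2,\dots,v_p$ are independent $\N(0,n)$ variables. If $p\to\infty$ with $n=\mathcal O(\log p)$, then $v_1/\|\vv\|\to0$, and so $\|\xh-\xs\|^2\to2$, in probability. No finite constant can therefore take the place of $\Lambda^2$ when $\lambda_1=0$.

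\end{document}
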